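# Sharp $\mathbb L_p$ tracking thresholds for leader-node sensor networks, and loss of track by the closed-loop particle filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—A leader node sees only its own neighbourhood, so a tracker that misplaces the leader stops receiving data. We determine when this feedback leads to loss of track, for a Gaussian random walk in an unbounded planar network of finite-range sensors. Let $W$ be the effective area sensed per step, in units of the target's step variance. The critical value for keeping track is $W=27\pi/4$, and the critical value for bounded mean square error is $W=(29+6\sqrt6)\pi/2$. We find the corresponding constant for every $\mathbb L_p$ error. Below the threshold all algorithms fail. Above it, hand-offs of bounded range and bounded mean length suffice. In contrast, a leader node particle filter that places the leader to maximize the predicted probability of detection loses track for every $W$ and every number of particles. Its expected number of detections in $T$ steps is at most polylogarithmic in $T$. The exact filter with the same rule keeps track once sensor coverage is sufficient.**

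Keywords: Tracking, particle filtering, sensor management, optimal search.

## I. Introduction

Leader node tracking [3], [4] saves energy by activating one small group of sensors at a time. The active node runs a filter, uses it to choose a successor, and passes on a compressed version of its state. Two design questions follow. How much sensing is needed to keep the target? Can the approximations made in the filter cause the target to be lost?

Oreshkin and Coates [1] approached the second question by bounding the difference between the particle filter and the exact filter along a given sequence of leaders. In operation, however, the approximate filter chooses the leaders. After enough missed detections the tracker must search for the target, and its long-run behaviour depends on how well it searches. This paper answers both questions for that closed loop, in the basic model of a diffusing target and finite-range sensors.

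### A. Related Work and Contributions

The bounds of [1] were made time-uniform in [2] under strong mixing conditions. That paper separates out the error caused by choosing leaders from the approximate filter, and does not analyze it. Negative long-time results for particle filters concern recurring large errors [5] or unstable dynamics [6], with no feedback from the filter to the sensors.

Sensing and accuracy have been traded off by dynamic programming [7]. Transitions between successful and failed tracking are known for packet losses [8], and have recently been studied in statistical physics models [9], [10]. Search theory supplies the notion of sweep rate [11] and optimality conditions for moving targets [12], [13]. Finite-memory agents are known to be poor at finding a fixed point of an infinite grid [17]. To our knowledge, these works give neither the optimal long-time search exponent for a planar diffusing target nor the tracking thresholds below.

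We compute that exponent and deduce sharp thresholds for all $\mathbb L_p$ tracking errors. We then show that particle approximation alone can destroy stability of the closed loop.

Several ingredients are classical.

- The change of variables leading to confluent hypergeometric functions is as in Breiman [15].
- Our optimal profile is flat where effort is spent. This is the optimality principle of [13], which also appears in extremal eigenvalue problems [14].
- The lower bound uses a Donsker–Varadhan change of measure [16].
- The loss-of-track proof uses Nummelin splitting [18] and the last-exit argument of Dvoretzky and Erdős [19].

The main new technical step is Lemma 2, which makes the lower bound sharp for sensors of any strength.

### B. Paper Organization

Section II defines the model. Section III describes the filters and states four theorems, which are proved in Section IV. Section V discusses their scope, and Section VI concludes.

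## II. Analysis Framework and Terminology

The target moves in $\mathbb R^2$ according to
$$X_t=X_{t-1}+\varrho_t,\qquad \varrho_t\ \text{i.i.d.}\ \mathcal N(0,\Sigma),\quad \Sigma>0. \tag{1}$$
The possible leaders form a lattice $\Lambda$ with cell area $|\Lambda|$.

At time $t$ the leader $\ell_t\in\Lambda$ polls its sensors. Given the past and $X_t$, the poll is a *detection* with probability $a(X_t-\ell_t)$, and otherwise a *miss*. The function $a$ is Borel, vanishes outside a disc of radius $r$ about the origin, and satisfies $0\le a\le\bar a<1$ and $\int a>0$. A detection comes with a measurement whose law depends arbitrarily on $X_t-\ell_t$. A miss gives no further data. Time $0$ counts as a detection, with $|X_0-\ell_0|\le r$.

The *sweep rate* and its worst-case version are
$$W=\frac{\int a(x)\,dx}{\sqrt{\det\Sigma}},\qquad W_-=\frac{|\Lambda|\,\inf_x\sum_{\ell\in\Lambda}a(x-\ell)}{\sqrt{\det\Sigma}}\le W. \tag{2}$$
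Both are invariant under linear changes of coordinates, so we take $\Sigma=I$ in all proofs. We write $g_t$ for the $\mathcal N(0,tI)$ density and $\|\cdot\|$ for the supremum norm, so that $\|g_t\|=1/(2\pi t)$. The constants $c,C$ may change from line to line.

A *tracker* chooses $\ell_t$ from the observations up to time $t-1$, and an estimate $\widehat X_t$ from those up to time $t$. It may use an independent random seed. No limit is placed on its memory or its hand-off distance. Let $\mathcal D_T$ be its number of detections in $\{0,\dots,T\}$, and call the time since the latest detection the *age*.

Condition on the seed and on the full history up to a detection, including the target's position, and reset the clock to $0$. Until the next detection, at time $\tau$, the leaders follow a deterministic sequence. We call such a sequence a *plan*. Its survival function is
$$S(n)=\mathbb P(\tau>n)=\mathbb E\prod_{j=1}^n\bigl(1-a(X_j-\ell_j)\bigr). \tag{3}$$

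For $\theta>0$ let $U(z)=U(-\theta,1,z)$ be Tricomi's function [20, Ch. 13]. It is jointly analytic in $\theta$ and $z>0$, and
$$zU''+(1-z)U'+\theta U=0,\qquad U\sim z^\theta,\quad U'\sim\theta z^{\theta-1}\quad(z\to\infty). \tag{4}$$
Let $z_\theta$ be the largest positive root of $2U'=U$, which exists by Lemma 1. Define
$$W^*(\theta)=\pi z_\theta\left(2\theta+1-\frac{z_\theta}{4}\right). \tag{5}$$
For $\theta=1$ we have $U=z-1$ and $z_1=3$. For $\theta=2$ we have $U=z^2-4z+2$ and $z_2=4+\sqrt6$. Hence
$$W^*(1)=\frac{27\pi}{4}\approx21.2,\qquad W^*(2)=\frac{(29+6\sqrt6)\pi}{2}\approx68.6 .$$

## III. Tracking Thresholds and Loss of Track

### A. Filter Descriptions

Given a predictive distribution $\pi_t$, the *myopic rule* selects
$$\ell_t=\arg\max_{\ell\in\Lambda}\int a(x-\ell)\,\pi_t(dx), \tag{6}$$
with ties broken lexicographically. For the *exact filter*, $\pi_t$ is the law of $X_t$ given the earlier observations.

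The particle filters are those of [1], in the closed-loop form of [2]. Let $\mathsf S^N$ replace a measure by the empirical measure of $N$ independent draws from it. The leader is chosen by (6). If it is unchanged, then $\eta_t^N=\mathsf S^N(\pi_t)$. If it changes, then
$$\textit{PF1:}\quad \eta^N_t=\mathsf S^N\circ \mathsf S^{N_2}(\pi_t),\qquad\qquad \textit{PF2:}\quad \eta_t^N=\mathsf S^N\circ\mathsf F\circ \mathsf S^N(\pi_t).$$
Here $1\le N_2\le N$, and $\mathsf F$ is any fitting procedure carried out in coordinates centred at the leader, such as greedy mixture fitting.

After a miss, the particles are weighted by $1-a(\cdot-\ell_t)$ and convolved with $g_1$ to give $\pi_{t+1}$. After a detection we allow any update that returns at most $N$ weighted particles, followed by the same convolution. This includes every reinitialization heuristic.

Finally, a *finite-memory tracker* carries a memory $\zeta_t$ in a finite set. After a miss it draws $(\ell_{t+1}-\ell_t,\zeta_{t+1})$ from a law that depends only on $\zeta_t$. After a detection its update is arbitrary. This models identical nodes that exchange messages of bounded length and use neither a clock nor absolute coordinates.

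### B. Main Results

Theorem 1 identifies the best possible power law for recovering the target.

**Theorem 1.** *Let $\theta>0$.*

*(a) If $W<W^*(\theta)$, there are $\theta'<\theta$ and $c>0$ such that $S(n)\ge cn^{-\theta'}$ for every plan, every initial position and every $n\ge1$.*

*(b) If $W>W^*(\theta)$, there are $\theta'>\theta$ and a randomized plan with bounded steps $|\ell_{n+1}-\ell_n|$ such that $S(n)\le Cn^{-\theta'}$ for all $n\geq1$, uniformly over $|X_0-\ell_0|\le r$.*

Theorem 2 gives the amount of sensing required for each $\mathbb L_p$ bound.

**Theorem 2.** *For $p\ge0$ put $W_p=W^*(1+p/2)$.*

*(a) If $W>W_p$, some tracker satisfies $\sup_t\mathbb E|X_t-\widehat X_t|^{p'}<\infty$ for some $p'>p$. Its hand-off distance is bounded, and the expected number of bits it sends at time $t$ is bounded uniformly in $t$.*

*(b) If $p>0$ and $W<W_p$, every tracker satisfies $\frac1T\sum_{t=1}^T\mathbb E|X_t-\widehat X_t|^p\to\infty$.*

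*(c) If $W<W_0=27\pi/4$, every tracker satisfies $\frac1T\sum_{t=1}^T\mathbb P(|X_t-\widehat X_t|\le R)\to0$ for every $R<\infty$.*

Theorem 3 shows that no amount of sensing stabilizes the particle filters.

**Theorem 3.** *Consider PF1, PF2 or a finite-memory tracker, with any values of $W$, $N$ and $N_2$. There is $C<\infty$ such that*
$$\mathbb E\,\mathcal D_T\le C(\log T)^C\qquad(T\ge3).$$
*Moreover, for every estimate $\widehat X_t$ computed from the data that the tracker collects,*
$$\frac1T\sum_{t=1}^T\mathbb P\left(|X_t-\widehat X_t|\le\frac{\sqrt T}{(\log T)^C}\right)\longrightarrow0 .$$

Up to logarithms, this is the accuracy obtained with no sensors at all. Theorem 4 shows that the cause is the particle approximation and not the rule (6).

**Theorem 4.** *For every $p>0$ there is $K_p<\infty$, depending only on $p$, with the following property. If $W_-\ge K_p$ and the exact filter is run with the myopic rule, then $\sup_t\mathbb E|X_t-\widehat X_t|^p<\infty$, where $\widehat X_t$ is the position of the latest detecting leader.*

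## IV. Stability Analysis and Proofs

We embed $X$ in a standard planar Brownian motion.

### A. The Optimal Search Profile

**Lemma 1.** *For $\theta>0$ the root $z_\theta$ exists and is continuous in $\theta$. There are a radially increasing $C^1$ function $f\ge1$ on $\mathbb R^2$ and a bounded, compactly supported $\varphi\ge0$ such that $\beta=\nabla\log f$ is bounded and locally Lipschitz, $\int\varphi=W^*(\theta)$, and*
$$\tfrac12\Delta f-\tfrac12y\cdot\nabla f+\theta f=\varphi f\quad\text{a.e.} \tag{7}$$
*The probability density $\rho\propto f^2e^{-|y|^2/2}$ satisfies*
$$h+W^*(\theta)\|\rho\|=\theta,\qquad\text{where } h=\tfrac12\int|\beta|^2\rho . \tag{8}$$

*Proof:* Put $\psi=e^{-z/2}U$. By (4),
$$(z\psi')'=-\left(\theta+\tfrac12-\tfrac z4\right)\psi,\qquad (ze^{-z}U')'=-\theta e^{-z}U. \tag{9}$$
Let $(z_*,\infty)$ be the maximal half-line on which $\psi'<0$. Since $\psi\to0$ at infinity, $U>0$ on this half-line, and there
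$$U'(z)=\theta z^{-1}e^z\int_z^\infty e^{-u}U(u)\,du>0 .$$
If $z_*=0$, then $U'\ge c/z$ near $0$, which contradicts $U>0$. So $z_*>0$ is the largest zero of $\psi'$, that is, $z_*=z_\theta$.

Integrating the first identity in (9) over $(z_\theta,\infty)$ gives $\int_{z_\theta}^\infty(\theta+\frac12-\frac u4)\psi\,du=0$. Hence $z_\theta<4\theta+2$, and so $\psi''(z_\theta)<0$. The largest root is therefore simple and locally bounded in $\theta$, which makes it continuous.

With $z=|y|^2/2$, set
$$f(y)=\begin{cases}e^{z/2},&z\le z_\theta,\\ U(z)/\psi(z_\theta),&z>z_\theta,\end{cases}\qquad \varphi(y)=\left(\theta+\tfrac12-\tfrac z4\right)\mathbf 1\{z\le z_\theta\}.$$
The two pieces of $f$ agree to first order, and $\beta$ is bounded by (4). On radial functions, $\frac12\Delta-\frac12y\cdot\nabla=z\partial_z^2+(1-z)\partial_z$, which gives (7). Since $dy=2\pi\,dz$ for radial integrals, $\int\varphi$ equals (5).

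Multiplying (7) by $fe^{-|y|^2/2}$ and integrating by parts gives $\theta-h=\int\varphi\rho$. The density $\rho$ is constant on the support of $\varphi$ and smaller elsewhere. This proves (8). ■

### B. Lower Bound on Survival

Let $\kappa=-\log(1-a)$. A direct use of Jensen's inequality charges each poll $\int\kappa$, which exceeds $W$. We first show that over a long block the true charge is at most $W+\varepsilon$ per poll, however the plan is arranged.

Fix a plan. Let $\mu$ be the $\sigma$-finite law of the Brownian path and the poll outcomes when the starting point has Lebesgue measure. Under $\mu$, the position at any fixed time has Lebesgue measure and is independent of all increments.

A *block* is a time interval $I$ with half-integer endpoints, so it contains $|I|$ polls. Let $E_I$ be the event of a detection in $I$, and let $A_I$ be its conditional probability given the positions at the two endpoints. Put
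$$V_I=-\log(1-A_I),\qquad w(I)=\mu(E_I)\le W|I|,\qquad \chi(I)=\int V_I\,d\mu .$$

**Lemma 2.** *For every $\varepsilon>0$ there is an integer $L$ such that $\chi(I)\le(W+\varepsilon)L$ for every plan and every block of length $L$.*

*Proof:* No constant below depends on the plan.

*Step 1: reduction to a second moment.* Suppose $I$ is divided into blocks $I_j$. Then $1-A_I$ is the conditional expectation of $\prod_j(1-A_{I_j})$, so Jensen's inequality gives
$$\chi(I)\le\sum_j\chi(I_j). \tag{10}$$

Let $B_I$ be the conditional expectation of $\sum_{s\in I}\kappa(X_s-\ell_s)$ given the endpoints. Jensen's inequality also gives $V_I\le B_I$. From $1-e^{-v}\ge v/(1+v)$ we obtain $V_I-A_I\le A_IV_I\le A_IB_I$.

Let $\mu^{(2)}$ be the law of two copies $X,X'$ that share their endpoints on $I$ and are conditionally independent given them. Shift time so that $I=[0,n]$ and the polls occur at half-integers. Then $X_s-X'_{s'}$ has density $g_v$, where
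$$v=s\left(1-\frac{s'}n\right)+(n-s)\frac{s'}n\ \ge\ \bar s:=\min(s,n-s).$$
By symmetry $v\ge(\bar s\,\bar s')^{1/2}$. Therefore
$$\int B_I^2\,d\mu\le\frac{(\int\kappa)^2}{2\pi}\Bigl(\sum_s\bar s^{-1/2}\Bigr)^2\le Cn .$$
By the Cauchy–Schwarz inequality,
$$\chi(I)\le W|I|+C\Bigl(|I|\int A_I^2\,d\mu\Bigr)^{1/2}. \tag{11}$$

*Step 2: the second moment is controlled by redundant detections.* Divide $I=[0,Mn]$ into $M\ge3$ blocks $I_1,\dots,I_M$ of length $n$. Write $E_j=E_{I_j}$ and
$$\Delta(I)=\sum_jw(I_j)-w(I)=\int\Bigl(\sum_j\mathbf 1_{E_j}-1\Bigr)_+d\mu .$$
Then $\mu(E_j\cap E_k)\le\Delta(I)$ for $j\ne k$. We claim that
$$\int A_I^2\,d\mu\le Cn\log M+C_M\,\Delta(I), \tag{12}$$
where $C$ is independent of $M$ and $n$, and $C_M$ is independent of $n$.

Let $A^j$ be the conditional probability of $E_j$ given the endpoints of $I$. Then $A_I\le\sum_jA^j$ and $\int A^jd\mu\le Wn$. On $I_j$ the bridge variance is at least $d_jn/2$, where $d_j=\min(j-1,M-j)$. Hence $A^j\le\min(1,W/(\pi d_j))$, and
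$$\sum_{|j-k|\le1}\int A^jA^k\,d\mu\le3\sum_j\int(A^j)^2d\mu\le Cn\log M .$$

For $k\ge j+2$ we have $\int A^jA^kd\mu=\mu^{(2)}(E_j\cap E'_k)$, where the prime refers to the second copy. Define
$$\Gamma=n^{-1/2}\bigl(X_{jn}-X_{(j-1)n},\ X'_{(k-1)n}-X_{jn},\ X'_{kn}-X'_{(k-1)n}\bigr)\in\mathbb R^6 .$$
Under $\mu$, define $\Gamma$ in the same way with $X'=X$. The following facts hold under both measures:

- $\Gamma$ is a nondegenerate Gaussian vector, whose law under each measure depends only on $M,j,k$.
- $X_{(j-1)n}$ has Lebesgue measure and is independent of $\Gamma$.
- Given $X_{(j-1)n}$ and $\Gamma$, the path of $X$ on $I_j$ and the path of $X'$ on $I_k$ are independent Brownian bridges.

The two joint laws of these path segments thus differ only through the density of $\Gamma$. Choose $R=R(M)$ so that, under $\mu^{(2)}$, the Gaussian probability of $|\Gamma|>R$ is at most $M^{-2}$ for all $j,k$. On $\{|\Gamma|\le R\}$ the ratio of the two densities is bounded by a constant $C_M$. On the complement we discard $E_k'$, take a union bound over the polls in $I_j$, and integrate over translations. This gives
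$$\mu^{(2)}(E_j\cap E_k')\le C_M\,\mu(E_j\cap E_k)+WnM^{-2}.$$
Summing over $j$ and $k$ proves (12).

*Step 3: choice of scale.* Let $L=M^J$. For $0\le i\le J$, divide the given block into blocks of length $M^i$, and let $w_i$ be the sum of $w$ over them. Since $WL\ge w_0\ge\dots\ge w_J\ge0$, some $i\geq1$ satisfies $w_{i-1}-w_i\le WL/J$. This difference is the sum of $\Delta$ over the blocks of length $M^i$. Applying (10)–(12) to those blocks, and then Cauchy–Schwarz, gives
$$\chi(I)\le WL+CL\left(\frac{\log M}{M}+\frac{C_M}{J}\right)^{1/2}.$$
Choose $M$ large, and then $J$ large. ■

*Proof of Theorem 1(a):* By translation, take $X_0=0$; the leaders may be anywhere in the plane. Choose $\varepsilon$ with $W+\varepsilon<W^*(\theta)$, and take $L$ from Lemma 2. Let $t_k=kL+\frac12$ and $I_k=[t_k,t_{k+1}]$. Then
$$S(KL)=\mathbb E\exp\Bigl(-\sum_{k<K}V_{I_k}\Bigr).$$

Put $\rho_t(x)=t^{-1}\rho(x/\sqrt t)$. Let $\mathbb Q$ be the law on $[t_0,t_K]$ of
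$$dX_t=t^{-1/2}\beta(X_t/\sqrt t)\,dt+dB_t,\qquad X_{t_0}\sim\rho_{t_0},$$
where $B$ is a Brownian motion. Because $\nabla\log\rho=2\beta-y$, the process $X_t/\sqrt t$, viewed in the time variable $\log t$, is a stationary diffusion with density $\rho$. So $X_t\sim\rho_t$ under $\mathbb Q$.

By Girsanov's theorem, the relative entropy of $\mathbb Q$ with respect to the target's law is $C+h\log(t_K/t_0)$. Jensen's inequality yields
$$-\log S(KL)\le C+h\log(t_K/t_0)+\sum_{k<K}\mathbb E_{\mathbb Q}V_{I_k}. \tag{13}$$

Let $\mathbb E_x$ denote Brownian expectation given $X_{t_k}=x$, and let $Z$ be the Girsanov density on $I_k$. Then
$$\mathbb E_x(Z-1)^2\le e^{\|\beta\|^2L/t_k}-1\le C_L/t_k .$$
Since $V_{I_k}\le B_{I_k}$,
$$\int(\mathbb E_xV_{I_k}^2)^{1/2}dx\le\|\kappa\|\sum_{s\in I_k}\int\mathbb P_x(|X_s-\ell_s|\le r)^{1/2}dx\le C_L .$$
Consequently
$$\mathbb E_{\mathbb Q}V_{I_k}=\int\rho_{t_k}(x)\,\mathbb E_x[V_{I_k}Z]\,dx\le\frac{\|\rho\|}{t_k}\Bigl((W+\varepsilon)L+C_Lt_k^{-1/2}\Bigr).$$

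Substituting into (13) gives $-\log S(KL)\le C+\theta'\log t_K$, where $\theta'=h+(W+\varepsilon)\|\rho\|$. By (8), $\theta'<\theta$. Monotonicity of $S$ extends the bound to all $n$. ■

### C. A Plan Attaining the Bound

Let $e_1,e_2$ be a basis of $\Lambda$. A *raster* of size $m$, stride $H\in\mathbb N$ and corner $\lambda\in\Lambda$ polls the nodes $\lambda+H(ue_1+ve_2)$, $0\le u,v<m$, one per step. It proceeds row by row, reversing direction after each row. For $\lambda=0$, let $d_m(z)$ be the probability that it detects a target located at $z$ one step before its first poll.

**Lemma 3.** *If $\widetilde W<W$, there is $H$ such that $\int d_m(z)\,dz\ge\widetilde Wm^2$ for all $m$.*

*Proof:* By Bonferroni's inequality, $\int d_m$ is at least $Wm^2$ minus the sum, over pairs of polls, of the $\mu$-measure of a detection at both. Consider two polls that are $k$ steps apart and whose indices differ by $(u,v)$. For large $H$, their sensing discs are at distance at least $cH(u^2+v^2)^{1/2}$. Their term is therefore at most
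$$\frac{W^2}{2\pi k}\,e^{-cH^2(u^2+v^2)/k}\le CH^{-3/2}k^{-1/4}(u^2+v^2)^{-3/4}.$$

Fix the earlier poll. The terms with $v\in\{0,1\}$ sum to at most $CH^{-3/2}$. For $v\ge2$ we have $k\ge vm/2$, so the remaining terms sum to at most
$$CH^{-3/2}m^{-1/4}\sum_{1\le v<m}v^{-3/4}\le CH^{-3/2}.$$
Thus $\int d_m\ge(W-CH^{-3/2})m^2$. ■

*Proof of Theorem 1(b):* Take $\ell_0=0$. By continuity, choose $\alpha>\theta$ with $W^*(\alpha)<W$. Let $f$ and $\varphi$ be given by Lemma 1 for the exponent $\alpha$. Choose a continuous, compactly supported $\tilde\varphi\ge\varphi$ with $\widetilde W:=\int\tilde\varphi<W$, and take $H$ from Lemma 3.

*The plan.* The plan runs in consecutive stages, the first starting at time $1$ with $\ell_1=0$. A stage that starts at time $t$ has three parts:

1. Draw $\lambda\in\Lambda$ with probability $P(\lambda)\propto\tilde\varphi(\lambda/\sqrt t)$.
2. Spend $n=\lceil C_0\sqrt t\rceil$ steps moving to $\lambda$ along the lattice, waiting there after an early arrival.
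3. Run the raster of size $m=\lceil t^{1/3}\rceil$ with corner $\lambda$.

All corners and rasters up to this stage lie within $O(\sqrt t)$ of the origin, so a fixed $C_0$ suffices. The stage lasts $L=n+m^2\sim m^2\sim t^{2/3}$ steps. Let $E$ be the event that its raster detects the target. Below, $\mathbb E_x$ conditions on $X_t=x$, and $o(1)$ refers to $t\to\infty$, uniformly in $x$.

*Growth of a test function.* Put $F(t,x)=t^\alpha f(x/\sqrt t)$. By (7),
$$\partial_tF+\tfrac12\Delta F=t^{-1}\varphi(x/\sqrt t)\,F .$$
Itô's formula applies by mollification, since $\nabla f$ is locally Lipschitz. For $t\le s\le t+L$, radial monotonicity of $f$ gives
$$F(s,y)\le F(t,x)\,(s/t)^\alpha e^{\|\beta\||y-x|/\sqrt t}.$$
Using $\varphi\le\tilde\varphi$, and the continuity and compact support of $\tilde\varphi$, we obtain
$$\mathbb E_xF(t+L,X_{t+L})\le F(t,x)\Bigl[1+\frac Lt\bigl(\tilde\varphi(x/\sqrt t)+o(1)\bigr)\Bigr]. \tag{14}$$

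*Loss through detection.* We have
$$\mathbb P_x(E)=\int d_m(z)\sum_\lambda P(\lambda)\,g_n(z+\lambda-x)\,dz .$$
The raster has diameter $O(t^{1/3})$ and duration $O(t^{2/3})$. Gaussian tails therefore show that $|z|>t^{2/5}$ contributes $o(m^2)$ to $\int d_m$.

The width of $g_n$ is of order $t^{1/4}$. This is large compared with the lattice spacing and small compared with $\sqrt t$. So for $|z|\le t^{2/5}$ the inner Riemann sum equals $(\tilde\varphi(x/\sqrt t)+o(1))/(\widetilde Wt)$. Lemma 3 now gives
$$\mathbb P_x(E)\ge\frac Lt\bigl(\tilde\varphi(x/\sqrt t)-o(1)\bigr).$$

Suppose $x/\sqrt t$ lies in the support of $\tilde\varphi$. Outside an event of probability $o(L/t)$ we have $|X_{t+L}-x|\le t^{2/5}$, and then $F(t+L,X_{t+L})\ge(1-o(1))F(t,x)$. Hence
$$\mathbb E_x[F(t+L,X_{t+L});E]\ge F(t,x)\,\frac Lt\bigl(\tilde\varphi(x/\sqrt t)-o(1)\bigr). \tag{15}$$
For all other $x$, (15) is trivial.

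*Conclusion.* Let $t_k$ be the starting times of the stages. Subtracting (15) from (14) shows that the stage starting at $t_k$ multiplies $\mathbb E[F(t_k,X_{t_k});\tau>t_k]$ by at most $1+o((t_{k+1}-t_k)/t_k)$. This expectation is therefore at most $t_k^{o(1)}$.

Since $F(t,\cdot)\ge t^\alpha$ and $t_{k+1}/t_k\to1$, we get $S(n)\le n^{-\alpha+o(1)}$. Any $\theta'\in(\theta,\alpha)$ will do. ■

### D. From Survival to Tracking Error

**Lemma 4.** *(i) Suppose that after every detection, given the observations so far, $\mathbb P(\tau>n)\le C(n+1)^{-\alpha}$, where $\alpha>1+p/2$. Let $\widehat X_t$ be the position of the latest detecting leader. Then $\sup_t\mathbb E|X_t-\widehat X_t|^p<\infty$.*

*(ii) For every tracker, every $R>0$ and every integer $n\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb P(|X_t-\widehat X_t|\le R)\le\frac{n\,\mathbb E\mathcal D_T}{T}+\frac{R^2}{2n}.$$

*Proof:* (i) At age $n$ the error is at most $r+|X_t-X_{t-n}|$. By Hölder's inequality, this age contributes at most $C_\varepsilon(n+1)^{p/2-\alpha(1-\varepsilon)}$. The sum over $n$ converges for small $\varepsilon$.

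(ii) At most $n\mathcal D_T$ times $t$ have a detection in $(t-n,t]$. For $t\ge n$, condition on the seed and the history up to $t-n$. If the next $n$ polls all miss, $\widehat X_t$ takes a fixed value. The probability that $X_t$ lies within $R$ of that value is at most $\pi R^2\|g_n\|$. ■

*Proof of Theorem 2:* (a) Restart the plan of Theorem 1(b), with $\theta=1+p/2$, at every detection. Lemma 4(i) applies to any $p'$ with $p<p'<2\theta'-2$.

A hand-off need only carry the age, the current corner and the displacement from the latest detecting leader. At age $n$ this takes $O(\log(n+2))$ bits. The age equals $n$ with probability at most $C(n+1)^{-\theta'}$, and $\theta'>1$, so the mean length is bounded.

(b) Consider a plan together with its deterministic estimates $\hat x_n$. Put
$$b_n=\mathbb E[|X_n-\hat x_n|^p;\tau>n],\qquad Z_K=\sum_{n=1}^Kn^{p/2}S(n).$$
Conditioning at time $\lfloor n/2\rfloor$ gives
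$$\mathbb P(\tau>n,\ |X_n-\hat x_n|\le\gamma\sqrt n)\le\gamma^2S(\lfloor n/2\rfloor).$$
Also, $\sum_{n=1}^Kn^{p/2}S(\lfloor n/2\rfloor)\le1+2\cdot3^{p/2}Z_K$. Taking $\gamma^2=3^{-p/2}/4$, we find
$$\sum_{n=1}^Kb_n\ge\gamma^p(Z_K/2-1).$$

By Theorem 1(a), $Z_K\to\infty$ uniformly over plans. Moreover $\sum_{n=0}^KS(n)\le n_0+n_0^{-p/2}Z_K$ for every $n_0\geq1$. So for each $M$ there is $K_0$ such that, for all plans and all $K\ge K_0$,
$$\sum_{n=1}^Kb_n\ge M\sum_{n=0}^KS(n).$$

Apply this with $K=T-u$ at every detection time $u\le T-K_0$, and sum. The intervals from these detections to the next ones are disjoint and cover $\{0,\dots,T-K_0\}$. Hence $\sum_{t=1}^T\mathbb E|X_t-\widehat X_t|^p\ge M(T-K_0)$, and $M$ is arbitrary.

(c) By Theorem 1(a), each detection is followed by $T$ misses with conditional probability at least $cT^{-\theta'}$, where $\theta'<1$. At most one detection in $\{0,\dots,T\}$ has this property. Thus $\mathbb E\mathcal D_T\le T^{\theta'}/c=o(T)$. In Lemma 4(ii), let $T\to\infty$ and then $n\to\infty$. ■

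### E. Closed-Loop Particle Filters

Call a tracker *regenerative* if it has a memory $\zeta_t$, in an arbitrary measurable space, with two properties:

- After a miss, $(\ell_{t+1}-\ell_t,\zeta_{t+1})$ is drawn from a fixed kernel $\mathsf K(\zeta_t,\cdot)$.
- There are $\delta\in(0,1)$, finitely many probability measures $\nu_i$, and a measurable index $i(\zeta)$ such that $\mathsf K(\zeta,\cdot)\ge\delta\nu_{i(\zeta)}$ for every $\zeta$.

**Lemma 5.** *PF1, PF2 and finite-memory trackers are regenerative.*

*Proof:* For finite memory, take $\nu_\zeta=\mathsf K(\zeta,\cdot)$.

For the particle filters, let $\zeta_t$ consist of $\pi_t$ recentred at $\ell_t$, together with the indicator of $\ell_t\ne\ell_{t-1}$. The measure $\pi_t$ is a mixture of at most $N$ unit Gaussians, one of which has weight at least $1/N$. Comparing (6) with the node nearest that component's centre shows that $\pi_t$ gives mass at least $2\delta_1:=c/N$ to the disc of radius $r$ about $\ell_t$.

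Choose $R$ so that any unit Gaussian centred farther than $R$ from $\ell_t$ gives that disc mass at most $\delta_1$. The components centred within $R$ then have total weight at least $\delta_1$. So $\pi_t$ dominates $\delta_2$ times the uniform law on the unit disc about $\ell_t$, for a fixed $\delta_2\in(0,1)$.

The filter makes at most $N$ draws from $\pi_t$. With probability $\delta_2^N$, they may all be taken from this uniform law. After a miss, the rest of the step depends only on the recentred draws, the indicator and fresh randomness. Two measures $\nu_i$ therefore suffice. ■

*Proof of Theorem 3:* Attach to each time an independent coin with success probability $\delta$. After a miss, use $\nu_{i(\zeta_t)}$ if the coin succeeds, and the residual kernel otherwise. We call the first case a *reset of type $i(\zeta_t)$*.

Define an auxiliary law $\mathbb P_{i,z}$ as follows. Start with $\ell_0=0$, $X_0=z$ and a reset of type $i$, and treat every later poll as a miss. Under this law the leaders and coins are independent of the target. The quantity
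$$\sigma_i(z)=\mathbb E_{i,z}\prod_{t=1}^T\bigl(1-a(X_t-\ell_t)\bigr)$$
is the probability that the actual tracker makes no detection in the $T$ steps after such a reset. We show that
$$\sigma:=\min_i\inf_{|z|\le r}\sigma_i(z)\ge c(\log T)^{-C}. \tag{16}$$

Call $t$ a *contact* if $|X_t-\ell_t|\le r$, and a *marked contact* if its coin also succeeds. Fix $i$ and $|z|\le r$, so that time $0$ is a marked contact. By independence, $t\ge1$ is a contact with probability at most $r^2/(2t)$.

Put $A=\lceil r^2\rceil$. With probability at least $1/2$ there is no contact in $(AT,AT+T]$. In that case the last marked contact in $[0,AT]$ is followed by $T$ steps without a marked contact. The expected number of contacts in $[0,AT]$ is at most $C\log T$. By the Markov property at marked contacts, there exist a type $j$ that occurs with positive probability under $\mathbb P_{i,z}$, and a point $|z'|\le r$, such that
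$$\mathbb P_{j,z'}(\text{no marked contact in }[1,T])\ge c/\log T .$$

The probability of at least $k$ contacts in $[1,T]$, none of them marked, is at most $(1-\delta)^k$. So for a suitable $k=O(1+\log\log T)$, there are fewer than $k$ contacts with probability at least $c/(2\log T)$. Hence
$$\sigma_j(z')\ge\frac{c\,(1-\bar a)^k}{2\log T}\ge c(\log T)^{-C}.$$

It remains to transfer this bound from $(j,z')$ to $(i,z)$. Changing the starting point from $z'$ to $z''$ changes only the Gaussian density of $X_1$. Cauchy–Schwarz therefore gives
$$\sigma_j(z'')\ge e^{-|z'-z''|^2}\sigma_j(z')^2 .$$
Next, there are a time $n_{ij}$ and a node $\lambda_{ij}$ at which a reset of type $j$ occurs with positive probability under $\mathbb P_{i,z}$. That probability does not depend on $z$. Independently, $|X_{n_{ij}}-z|\le1$ with positive probability. Thus
$$\sigma_i(z)\ge c\,(1-\bar a)^{n_{ij}}\inf\{\sigma_j(z''):|z''|\le r+1+|\lambda_{ij}|\}.$$
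There are finitely many pairs $(i,j)$, so (16) follows.

Now return to the actual tracker, whose detections occur only at contacts. At the first contact after any detection, if there is one, the following happens with conditional probability at least $(1-\bar a)\delta\sigma$: the poll misses, a reset occurs, and the next $T$ polls all miss. Therefore
$$\mathbb P(\mathcal D_T\ge k+1\mid\mathcal D_T\ge k)\le1-(1-\bar a)\delta\sigma .$$
With (16), this gives $\mathbb E\mathcal D_T\le C(\log T)^C$. We may assume $C\ge2$. The second assertion follows from Lemma 4(ii) with $n=\lceil T/(\log T)^{C+1}\rceil$. ■

### F. The Closed-Loop Exact Filter

*Proof of Theorem 4:* Put $\alpha=2+p/2$ and $k=2\alpha+1$. Condition on the observations up to a detection, and place the detecting leader at the origin at time $0$. Then $X_0$ has its posterior law, which is supported in $\{|x|\le r\}$. Until the next detection the leaders form a plan, and $\pi_{n+1}$ is the law of $X_{n+1}$ given $\tau>n$.

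We prove by induction that
$$S(n)\le s_n:=\left(\frac{n_0+1}{n+1}\right)^\alpha,$$
where $n_0$ is large and depends only on $p$, $r$ and $\Lambda$. Lemma 4(i) then completes the proof.

The bound is trivial for $n\le n_0$. Suppose it holds up to some $n\ge n_0$. If $S(n)\le s_n/2$, then $S(n+1)\le s_n/2\le s_{n+1}$. So assume $S(n)>s_n/2$.

Put $m_j=\lfloor(n+1)2^{-j}\rfloor$ and write $X_{n+1}=X_0+\sum_{j\ge0}(X_{m_j}-X_{m_{j+1}})$. The $j$th increment is independent of the event $\{\tau>m_{j+1}\}$. That event contains $\{\tau>n\}$ and has probability at most $2^{\alpha(j+1)}s_n$. Minkowski's inequality gives
$$\mathbb E[|X_{n+1}|^k;\tau>n]^{1/k}\le r+C_k\sqrt{n+1}\,s_n^{1/k}\sum_{j\ge0}2^{-j/2+\alpha(j+1)/k}.$$
The series converges because $k>2\alpha$. For the same reason, $\sqrt{n+1}\,s_n^{1/k}\ge\sqrt{n_0+1}\ge r$.

Since $s_n<2S(n)$, Markov's inequality shows that $\pi_{n+1}$ gives mass at least $1/2$ to the disc of radius $K\sqrt{n+1}$ about the origin, where $K$ depends only on $p$. For large $n_0$, at most $2\pi K^2(n+1)/|\Lambda|$ nodes lie within distance $r$ of this disc. Their predicted detection probabilities sum to at least $W_-/(2|\Lambda|)$.

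The myopic choice therefore detects with probability at least $W_-/(4\pi K^2(n+1))$. With $K_p=4\pi K^2\alpha$, we conclude that
$$S(n+1)\le s_n\left(1-\frac{\alpha}{n+1}\right)\le s_{n+1}.\qquad ■$$

## V. Discussion

Suppose $\Sigma=s^2I$ and a leader detects with probability $p_D$ inside a disc of radius $r$. By Theorem 2, the critical value of $r\sqrt{p_D}$ is about $2.60\,s$ for keeping track and about $4.67\,s$ for bounded mean square error. In general the thresholds depend on the sensors only through $\int a$. The node spacing and the precision of the measurements play no role.

The planar random walk is the borderline case. Jensen's inequality in (3) gives $S(n)\ge\exp(-(\int\kappa)\sum_{j\le n}\|g_j\|)$. In three or more dimensions the corresponding series converges, so every tracker eventually loses the target for good.

Theorem 3 does not contradict [1] or [2]. Those papers compare the two filters along the same leader sequence, and the mixing condition in [2] fails on the whole plane. Theorems 3 and 4 show what can happen when each filter chooses its own leaders. During a long run of misses, the exact posterior widens and so records how long the target has been absent. A resampled cloud repeatedly regenerates and loses this information. The tracker of Theorem 2(a) retains it by carrying the age and the location of the latest detection.

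The results have several limits.

- They concern an unbounded network and long times. The constant in Theorem 3 depends on $N$, so a large particle filter may perform well for a long time.
- The particle filters use multinomial resampling at every step. Other resampling schemes are covered only if they are regenerative.
- The boundary cases $W=W_p$ are not decided.
- The negative results persist when misses produce clutter whose law, relative to the leader, is fixed and independent of the target, since such clutter can be absorbed into the seed. The positive results are proved only without clutter.

## VI. Conclusions

For a diffusing target in a planar leader node network, we have found the critical sweep rate for every $\mathbb L_p$ tracking guarantee, beginning with $27\pi/4$ for keeping track at all. Any rate above the threshold suffices with hand-offs of bounded range and bounded mean length. Under the myopic rule, the exact filter keeps track when coverage is sufficient, whereas the leader node particle filter loses track for every sweep rate and every number of particles.

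## References

[1] B. N. Oreshkin and M. Coates, "Weak sense $\mathbb L_p$ error bounds for leader-node distributed particle filters," in *Proc. Int. Conf. Information Fusion*, 2008.

[2] B. N. Oreshkin and M. J. Coates, "Analysis of error propagation in particle filters with approximation," *Ann. Appl. Probab.*, vol. 21, pp. 2343–2378, 2011.

[3] F. Zhao, J. Shin, and J. Reich, "Information-driven dynamic sensor collaboration," *IEEE Signal Processing Magazine*, vol. 19, pp. 61–72, 2002.

[4] A. Ihler, J. Fisher, and A. Willsky, "Particle filtering under communication constraints," in *Proc. IEEE Workshop on Statistical Signal Processing*, 2005.

[5] M. Gerber, "Safety of particle filters: Some results on the time evolution of particle filter estimates," arXiv:2503.21334, 2025.

[6] M. Caffarel, P. Del Moral, and L. de Montella, "On the mathematical foundations of diffusion Monte Carlo," arXiv:2402.04642, 2024.

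[7] J. A. Fuemmeler, G. K. Atia, and V. V. Veeravalli, "Sensor management for tracking in sensor networks," arXiv:1009.3167, 2010.

[8] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automatic Control*, vol. 49, pp. 1453–1464, 2004.

[9] E. McCulloch and A. Nahum, "Bayesian tracking of a diffusing target in two and three dimensions," arXiv:2609.00144, 2026.

[10] "Localization transitions from closed-loop sensing of active agents," arXiv:2612.09612, 2026.

[11] B. O. Koopman, *Search and Screening*. New York: Pergamon, 1980.

[12] O. Hellman, "On the optimal search for a randomly moving target," *SIAM J. Appl. Math.*, vol. 22, pp. 545–552, 1972.

[13] S. S. Brown, "Optimal search for a moving target in discrete time and space," *Operations Research*, vol. 28, pp. 1275–1289, 1980.

[14] H. Egnell, "Extremal properties of the first eigenvalue of a class of elliptic eigenvalue problems," *Ann. Scuola Norm. Sup. Pisa*, vol. 14, pp. 1–48, 1987.

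[15] L. Breiman, "First exit times from a square root boundary," in *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, 1967.

[16] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, pp. 1–47, 1975.

[17] L. Cohen, Y. Emek, O. Louidor, and J. Uitto, "Exploring an infinite space with finite memory scouts," arXiv:1704.02380, 2017.

[18] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete*, vol. 43, pp. 309–318, 1978.

[19] A. Dvoretzky and P. Erdős, "Some problems on random walk in space," in *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 1951.

[20] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, Eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.
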